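# Asymptotic Guarantees for Test-time Diffusion Alignment without Feynman–Kac Stability Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Alignment as Sampling (DAS), due to Kim, Kim and Park (2025), steers a diffusion model toward a reward by tempered Sequential Monte Carlo (SMC). Its main theorem gives almost sure convergence, a central limit theorem, and a time-uniform variance bound that tempering never increases. The existing proof imports the limit and stability theory of Feynman–Kac models. We give a short, self-contained proof. Once the reward is divided out of the weights, each step of DAS is an i.i.d. importance sampling estimate of one step of the pre-trained model. One Gaussian estimate and one induction then yield the whole theorem. The argument also covers untruncated Gaussian proposals, and it replaces a bound exponential in the mixing and weight constants $c_M,c_G$ by $c_Mc_G^2$.

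## 1 Introduction

Test-time alignment aims to sample from a pre-trained diffusion model tilted by a reward, with no further training. DAS (Kim et al., 2025) does this with a population of particles that are guided by the reward gradient, reweighted and resampled. The reward enters gradually through a tempering schedule. The method is supported by an asymptotic theorem (Kim et al., 2025, Propositions 2 and 3, stated formally in their Appendix C.2): the estimates are strongly consistent and asymptotically normal, and their variance has an explicit bound that is no larger with tempering than without it.

Known arguments for such a theorem draw on two bodies of work: (1) limit theorems for particle filters and (2) stability theory. The first expresses the variance as a sum of sampling errors, each transported through all later weights. The second bounds this sum by controlling the products of those weights and proving that the chain reweighted by them forgets its past.

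For DAS, the second task can be avoided. The weights telescope, so after a change of measure the errors are transported by the *unguided* sampler. Each of its steps shrinks the squared oscillation of a function by a factor $1-\varepsilon$, while each round of sampling adds variance at most $\kappa\varepsilon$ for a suitable $\kappa$. The time-uniform bound is then the identity $\kappa(1-\varepsilon)+\kappa\varepsilon=\kappa$.

This paper contributes the following:

- A complete proof of the DAS theorem, with its original constants, that quotes no result about particle filters.
- A smaller variance bound, polynomial in $c_M$ and $c_G$, from which the original follows.
- A precise treatment of the bounded-support assumption. For untruncated Gaussians, consistency and asymptotic normality hold without it.

## 2 Related Work

### 2.1 Limit Theorems and Stability for SMC

Kim et al. (2025) deduce their theorem from Propositions 11.2, 11.4, 11.9 and 11.13 of Chopin & Papaspiliopoulos (2020). That theory goes back to Del Moral & Guionnet (1999; 2001), Chopin (2004) and Künsch (2005); see also Del Moral (2004). We borrow three standard devices from this literature: unnormalized particle measures, induction with conditional characteristic functions, and fourth moments for almost sure convergence (Crisan & Doucet, 2002). Contraction of oscillations is due to Dobrushin (1956). The inequality behind our Lemma 1(ii) is a weak form of that of Bretagnolle & Huber (1979).

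### 2.2 Telescoping Weights and Guided Generation

The closest antecedent of our change of measure is Del Moral & Garnier (2005), who select particles with telescoping potentials and undo those potentials to estimate rare-event probabilities. Auxiliary particle filters (Pitt & Shephard, 1999) use the same idea. Variance formulas of the type we obtain appear in Johansen & Doucet (2008) and Chraibi et al. (2018).

For guided generation, Wu et al. (2023) prove asymptotic exactness of a twisted diffusion sampler. Golowich et al. (2026) also divide out the intermediate reward, and obtain finite-particle bounds that grow with the horizon. Strasman et al. (2026) treat noncompact spaces and model error by proving that the reweighted chain forgets. Our contribution is to combine the change of measure with contraction of the pre-trained kernels, so that the variance bound becomes one line of the induction for the limit theorem.

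## 3 DAS as Repeated Importance Sampling

We recall the algorithm, identify the costly steps of the existing analysis, and describe the change of measure that removes them.

### 3.1 Problem Setup: Tempered SMC for a Reward-aligned Target

The pre-trained sampler starts from a law $p_T$ on $\mathbb R^m$ and moves from time $t$ to time $t-1$ by
$$P_t(x,\cdot)=\mathcal N\big(\mu_\theta(x,t),\sigma_t^2I\big),\qquad \sigma_t>0 .$$
Its marginals are $p_{t-1}=p_tP_t$. We write $\nu(f)=\int f\,d\nu$, $\;P_tf(x)=\int f(y)P_t(x,dy)$ and $\Delta f=\sup f-\inf f$.

Let $r$ be the reward and $\alpha>0$. Let $\hat r_t=r(\hat x_0(\cdot,t))$ be the reward of the denoised prediction, with $\hat r_0=r$. A *schedule* is a sequence $\lambda_t\in[0,1]$ with $\lambda_0=1$, and the untempered schedule is $\lambda_t\equiv1$. Set
$$g_t=\exp(\lambda_t\hat r_t/\alpha),\qquad p_{\rm tar}(\varphi)=p_0(g_0\varphi)/p_0(g_0).$$
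The guided proposal and its likelihood ratio are
$$M_t(x,\cdot)=\mathcal N\Big(\mu_\theta(x,t)+\sigma_t^2\frac{\lambda_{t-1}}{\alpha}\nabla\hat r_t(x),\ \sigma_t^2I\Big),\qquad \ell_t(x,\cdot)=\frac{dP_t(x,\cdot)}{dM_t(x,\cdot)} .$$

As in the original theorem, resampling is multinomial and occurs at every step. Below, $W_t^n=w_t^n/\sum_jw_t^j$.

1. Draw $X_T^1,\dots,X_T^N$ independently from $p_T$, and set $w_T^n=g_T(X_T^n)$.
2. For $t=T,\dots,1$, independently for each $n$, draw a parent $Y_t^n\sim\sum_jW_t^j\delta_{X_t^j}$ and a child $X_{t-1}^n\sim M_t(Y_t^n,\cdot)$. Set
$$w_{t-1}^n=\ell_t(Y_t^n,X_{t-1}^n)\,\frac{g_{t-1}(X_{t-1}^n)}{g_t(Y_t^n)} .$$
3. Estimate $p_{\rm tar}(\varphi)$ by $\hat p^N(\varphi)=\sum_nW_0^n\varphi(X_0^n)$.

### 3.2 Limitations of the Existing Analysis

The general theory regards $M_t$ as the dynamics and the weights as arbitrary bounded potentials. It therefore has to control products of weights that, in DAS, cancel. It also needs two-sided bounds on the weights and on ratios of proposal densities. Gaussians with different means admit no such bounds, so Kim et al. (2025) assume bounded supports and justify this informally by truncation.

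### 3.3 Tracking the Pre-trained Model via Unweighting

#### 3.3.1 Particle Measures: Dividing Out the Reward

Define random positive measures, whose dependence on $N$ we suppress, by
$$\nu_T=\frac1N\sum_n\delta_{X_T^n},\qquad \nu_{t-1}=\frac{\nu_t(g_t)}N\sum_n\frac{\ell_t(Y_t^n,X_{t-1}^n)}{g_t(Y_t^n)}\,\delta_{X_{t-1}^n}. \tag{1}$$
The masses of $g_t\nu_t$ are proportional to the weights $w_t^n$. Hence
$$\sum_nW_t^nf(X_t^n)=\frac{\nu_t(g_tf)}{\nu_t(g_t)}. \tag{2}$$
Parents are thus drawn from $\nu_t$ tilted by $g_t$. In (1), the factor $\nu_t(g_t)/g_t$ undoes the tilt and $\ell_t$ undoes the guidance. So, given the past, $\nu_{t-1}$ is an average of $N$ i.i.d. terms with mean $\nu_tP_t$. This mean is linear in $\nu_t$ and involves neither the reward nor the proposal.

#### 3.3.2 Asymptotic Behavior

Following this recursion from $T$ to $0$ gives both halves of the theorem.

**Proposition 1 (Strong Consistency).** *(Informal) If the reward and its guidance gradient are bounded, DAS estimates of bounded test functions converge almost surely to their expectations under $p_{\rm tar}$.*

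**Proposition 2 (Fluctuations and Tempering).** *(Informal) The error, scaled by $\sqrt N$, is asymptotically Gaussian. If the pre-trained means also lie in bounded sets, its variance is at most $c_Mc_G^2(\Delta\varphi)^2$, which is at most the bound of Kim et al. (2025). Tempering increases neither bound.*

Appendix A contains the precise statements and the entire proof.

## 4 Comparison with the Existing Proof

**What is removed.** The table lists each ingredient of the existing proof and its replacement. The fourth and fifth rows are also the core of the classical stability proofs cited in Section 2.1.

| Ingredient | Existing proof | This proof |
|---|---|---|
| Identifying the target | Backward kernels and a path-space model | Equation (2) |
| Kernel estimates | Two lemmas of pointwise bounds | Lemma 1 |
| Strong law and central limit theorem | Two imported theorems | Lemma 2(i), (ii) |
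| Mixing of the reweighted chain | Imported theorem | Not needed |
| Control of products of future weights | Inside the imported variance bound | Not needed |
| Time-uniform variance bound | Imported theorem | Equation (6) |

**Scope.** Our argument uses the telescoping form of the DAS weights, and we do not claim to reprove the general stability theorem. As in the original result, the statement about tempering compares upper bounds and does not order the variances themselves. The bounds are time-uniform in that they depend only on maxima of one-step quantities. They can still be very large in practice.

## 5 Conclusions

With the reward divided out, DAS is repeated importance sampling for the pre-trained chain. Its consistency, asymptotic normality and time-uniform variance bound follow from a single induction, which also improves the original bound.

## Reproducibility Statement

Appendix A relies only on the definitions of Section 3 and on basic probability: elementary inequalities, the i.i.d. central limit theorem, the Borel–Cantelli lemma, Lévy's continuity theorem and Slutsky's lemma. No computation is involved.

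## A Proofs

### A.1 Assumptions for Propositions 1 and 2

All functions are measurable, and all maxima are over $1\le t\le T$.

**Assumption (a).** $0\le r\le R$. In particular, $1\le g_t\le e^{\lambda_tR/\alpha}$.

**Assumption (b).** $\|\nabla\hat r_t\|\le L$ for $1\le t\le T$.

**Assumption (c).** For $1\le t\le T$, all the means $\mu_\theta(x,t)$ lie in a set $\mathcal X_{t-1}$ of finite diameter $d_{t-1}$.

Kim et al. (2025) use (c) in both of their lemmas. They also require $\mathcal X_{t-1}$ to contain the supports of the kernels, which, as they point out, calls for truncation. We prove the theorem with and without truncation, treating two versions together.

- **Gaussian version.** $P_t$ and $M_t$ are exactly as in Section 3.1.
- **Truncated version.** $\mathcal X_{t-1}$ is a Borel set of positive volume, and both $P_t(x,\cdot)$ and $M_t(x,\cdot)$ are conditioned on it. It serves as the state space at time $t-1$, and $p_{t-1}$ and $\ell_t$ are defined from the conditioned kernels.

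Put $\beta_t=\lambda_{t-1}L/\alpha$ and $A_t=(d_{t-1}+\frac12\sigma_t^2\beta_t)\sigma_t^2\beta_t$. The constants of Kim et al. (2025) are
$$c_M=\max_t\exp\Big(\frac{d_{t-1}^2}{\sigma_t^2}+3d_{t-1}\beta_t+2\sigma_t^2\beta_t^2\Big),$$
$$c_G=\exp\Big(\max_t\Big\{A_t+\frac{\lambda_{t-1}R}\alpha\Big\}+\max_t\Big\{A_t+\frac{\lambda_tR}\alpha\Big\}\Big).$$
Our proof runs on
$$B_t=e^{d_{t-1}\beta_t+\sigma_t^2\beta_t^2},\qquad \varepsilon_t=e^{-d_{t-1}^2/\sigma_t^2},\qquad \kappa=\max_t\frac{e^{\lambda_tR/\alpha}B_t}{\varepsilon_t}\ \ge1 .$$

### A.2 Lemmas

**Lemma 1.** *Under Assumptions (b) and (c), for $1\le t\le T$:*

*(i) $\int\ell_t(x,y)^2M_t(x,dy)\le B_t$ and $\int\ell_t(x,y)^4M_t(x,dy)\le B_t^6$ for every $x$;*

*(ii) $(\Delta P_tf)^2\le(1-\varepsilon_t)(\Delta f)^2$ for every bounded $f$.*

*Proof.* Drop the time indices. Let $Q_a$ be $\mathcal N(a,\sigma^2I)$, conditioned on $\mathcal X$ in the truncated version, and let $\delta=\|a-b\|$. The density $h=dQ_a/dQ_b$ is proportional to $e^{\langle a-b,y\rangle/\sigma^2}$ and satisfies $Q_b(h)=1$.

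In the Gaussian version, $Q_b(h^k)=e^{\binom k2\delta^2/\sigma^2}$. In the truncated version, $\log h$ varies by at most $\delta d/\sigma^2$, so $h\le e^{\delta d/\sigma^2}$ and $Q_b(h^k)\le e^{(k-1)\delta d/\sigma^2}$. In both versions,
$$Q_b(h^k)\le\exp\Big(\binom k2\frac{\delta\max(\delta,d)}{\sigma^2}\Big),\qquad k=2,4. \tag{3}$$

(i) The centers of $P_t(x,\cdot)$ and $M_t(x,\cdot)$ are at distance $\delta\le\sigma^2\beta$. Apply (3).

(ii) By shifting and scaling, we may assume $\inf f=0$ and $\sup f=1$. Take any two pre-trained means $a,b$, ordered so that $z=Q_a(f)-Q_b(f)\ge0$. Then $Q_b(f^2)\le Q_b(f)\le1-z\le1-z^2$. Since $\delta\le d$, (3) gives $Q_b(h^2)\le1/\varepsilon$. By Cauchy–Schwarz,
$$z^2=\big[Q_b((h-1)f)\big]^2\le(1/\varepsilon-1)(1-z^2),$$
which rearranges to $z^2\le1-\varepsilon$. ∎

**Lemma 2.** *Under Assumptions (a)–(c), for $0\le t\le T$ and every bounded $f$, the error $\mathcal E_t^N(f)=\sqrt N\,(\nu_t(f)-p_t(f))$ satisfies:*

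*(i) $\sup_N\mathbb E[\mathcal E_t^N(f)^4]<\infty$;*

*(ii) $\mathcal E_t^N(f)\Rightarrow\mathcal N(0,v_t(f))$ for some finite $v_t(f)\ge0$;*

*(iii) $v_t(f)\le\kappa(\Delta f)^2$ if $p_t(f)=0$.*

*Proof.* At $t=T$ these are standard facts about bounded i.i.d. variables, with $v_T(f)=\mathrm{Var}_{p_T}(f)$. Assume them at time $t\ge1$ for all bounded functions, and fix a bounded $f$ at time $t-1$.

Let $\mathcal F$ be generated by all draws up to and including $X_t^1,\dots,X_t^N$. By (1), $\nu_{t-1}(f)$ is the average of the variables
$$\xi_n=\frac{\nu_t(g_t)}{g_t(Y_t^n)}\,\ell_t(Y_t^n,X_{t-1}^n)\,f(X_{t-1}^n),$$
which are i.i.d. given $\mathcal F$. Put $H(x)=\int\ell_t(x,y)^2f(y)^2M_t(x,dy)$. Equation (2), Lemma 1(i) and $g_t\ge1$ give $H\le B_t\|f\|_\infty^2$ and
$$\mathbb E[\xi_1|\mathcal F]=\nu_t(P_tf),\qquad \mathbb E[\xi_1^2|\mathcal F]=\nu_t(g_t)\,\nu_t(H/g_t),\qquad \mathbb E[\xi_1^4|\mathcal F]\le B_t^6\|f\|_\infty^4\,\nu_t(g_t)^4 .$$
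Let $\zeta_n=\xi_n-\nu_t(P_tf)$. Hypothesis (i) for $g_t$ shows that $\sup_N\mathbb E\zeta_1^4\le16\sup_N\mathbb E\xi_1^4<\infty$. Since $p_t(P_tf)=p_{t-1}(f)$,
$$\mathcal E_{t-1}^N(f)=\mathcal E_t^N(P_tf)+S_N,\qquad S_N=N^{-1/2}\sum_n\zeta_n. \tag{4}$$

(i) The $\zeta_n$ are conditionally i.i.d. and centered, so expanding the fourth power gives $\mathbb ES_N^4\le3\,\mathbb E\zeta_1^4$. Both terms of (4) are therefore bounded in $L^4$.

(ii) By hypothesis (i) for $g_t$, $H/g_t$ and $P_tf$, the conditional variance $s_N=\mathbb E[\zeta_1^2|\mathcal F]$ converges in probability to the constant
$$s=p_t(g_t)\,p_t(H/g_t)-p_{t-1}(f)^2 .$$
Fix $u\in\mathbb R$. Taylor-expand $a=\mathbb E[e^{iu\zeta_1/\sqrt N}|\mathcal F]$ and $b=e^{-u^2s_N/(2N)}$, both of which begin with $1-u^2s_N/(2N)$. As $|a|,|b|\le1$, we have $|a^N-b^N|\le N|a-b|$, and hence
$$\Big|\mathbb E[e^{iuS_N}|\mathcal F]-e^{-u^2s_N/2}\Big|\le\frac{|u|^3\,\mathbb E[|\zeta_1|^3\,|\,\mathcal F]}{6\sqrt N}+\frac{u^4s_N^2}{8N}.$$
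The right side tends to $0$ in $L^1$ because $\mathbb E\zeta_1^4$ is bounded. So $\mathbb E[e^{iuS_N}|\mathcal F]\to e^{-u^2s/2}$ in $L^1$. Since $\mathcal E_t^N(P_tf)$ is $\mathcal F$-measurable, (4) and hypothesis (ii) give
$$\mathbb E\,e^{iu\mathcal E_{t-1}^N(f)}=e^{-u^2s/2}\,\mathbb E\,e^{iu\mathcal E_t^N(P_tf)}+o(1)\longrightarrow e^{-u^2(v_t(P_tf)+s)/2}.$$
This proves (ii), with
$$v_{t-1}(f)=v_t(P_tf)+s. \tag{5}$$

(iii) If $p_{t-1}(f)=0$, then $p_t(P_tf)=0$ and $\|f\|_\infty\le\Delta f$. Thus $s\le e^{\lambda_tR/\alpha}B_t(\Delta f)^2\le\kappa\varepsilon_t(\Delta f)^2$. By (5), hypothesis (iii) and Lemma 1(ii),
$$v_{t-1}(f)\le\kappa(1-\varepsilon_t)(\Delta f)^2+\kappa\varepsilon_t(\Delta f)^2=\kappa(\Delta f)^2. \tag{6}$$
This completes the induction. ∎

### A.3 Proof of Proposition 1

**Proposition 1 (formal).** *Under Assumptions (a)–(c), $\hat p^N(\varphi)\to p_{\rm tar}(\varphi)$ almost surely for every bounded $\varphi$.*

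*Proof.* For bounded $f$ and $\eta>0$, Lemma 2(i) and Markov's inequality give $\mathbb P(|\nu_0(f)-p_0(f)|>\eta)=O(N^{-2})$. By Borel–Cantelli, $\nu_0(f)\to p_0(f)$ almost surely. Take $f=g_0\varphi$ and $f=g_0$, and use (2). ∎

### A.4 Proof of Proposition 2

**Proposition 2 (formal).** *Under Assumptions (a)–(c), for every bounded $\varphi$,*
$$\sqrt N\,\big(\hat p^N(\varphi)-p_{\rm tar}(\varphi)\big)\Rightarrow\mathcal N(0,\mathcal V_0(\varphi)).$$
*With $q=1-(c_M^2c_G)^{-1}$,*
$$\mathcal V_0(\varphi)\le\kappa e^{2R/\alpha}(\Delta\varphi)^2\le c_Mc_G^2(\Delta\varphi)^2\le c_G^2(\Delta\varphi)^2\exp\Big(\frac{2(1-c_M^{-1})c_G}{1-q}\Big)\frac1{1-q^2}. \tag{7}$$
*For fixed $\alpha,R,L,d_t,\sigma_t$, each of the three bounds is no larger for any schedule than for the untempered one.*

The last expression in (7) is the bound of Kim et al. (2025).

*Proof.* Let $Z=p_0(g_0)\ge1$ and $f=g_0\,(\varphi-p_{\rm tar}(\varphi))/Z$, so that $p_0(f)=0$. By (2),
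$$\sqrt N\,\big(\hat p^N(\varphi)-p_{\rm tar}(\varphi)\big)=\frac{Z}{\nu_0(g_0)}\,\mathcal E_0^N(f).$$
Since $\nu_0(g_0)\to Z$, Lemma 2 and Slutsky's lemma give the Gaussian limit, with $\mathcal V_0(\varphi)=v_0(f)\le\kappa(\Delta f)^2$.

The values of $\varphi-p_{\rm tar}(\varphi)$ lie in an interval of length $\Delta\varphi$ containing $0$, and $0<g_0/Z\le e^{R/\alpha}$. Hence $\Delta f\le e^{R/\alpha}\Delta\varphi$, which gives the first inequality in (7).

For the second, let $\Lambda=\max_{1\le t\le T}\lambda_t$. The definitions give $B_t/\varepsilon_t\le c_M$ and, since $\lambda_0=1$, $c_G\ge e^{(1+\Lambda)R/\alpha}$. So $\kappa e^{2R/\alpha}\le c_Me^{(2+\Lambda)R/\alpha}\le c_Mc_G^2$.

For the third, $0\le q<1$, and the exponential factor equals $\exp(2c_M(c_M-1)c_G^2)\ge e^{c_M-1}\ge c_M$.

Finally, $\kappa$, $c_M$ and $c_G$ are nondecreasing in every $\lambda_t$. Both $\exp(2c_M(c_M-1)c_G^2)$ and $1/(1-q^2)$ are nondecreasing in $c_M,c_G\ge1$. All three bounds are therefore largest at $\lambda_t\equiv1$. ∎

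### A.5 Remarks on the Assumptions and Constants

**Dropping Assumption (c).** In the Gaussian version, Lemma 1(i) holds without (c) if $B_t$ is replaced by $e^{\sigma_t^2\beta_t^2}$. Lemma 1(ii) is used only in (6). Almost sure convergence and asymptotic normality therefore hold for the untruncated algorithm under (a) and (b) alone.

**Why both kernels are truncated to the same set.** If each kernel is instead truncated around its own mean, exactness is false. Take $m=T=\alpha=\sigma_1=1$ and $\mu_\theta(x,1)=\hat x_0(x,1)=x$. Let $p_1$ and the noise be standard normal conditioned on $[-K,K]$, and let $r$ satisfy (a) and (b) with $r'=1$ on $[-K,K]$. Every final particle is then at least $1-2K$, whereas $p_{\rm tar}$ gives positive mass to $(-2K,1-2K)$.

**The constant $c_G$.** We have kept $c_G$ exactly as printed by Kim et al. (2025). The last step in the proof of their Lemma 2 omits a factor $\sigma_t^{-2}$, and restoring it replaces $A_t$ by $A_t/\sigma_t^2$. Our proof uses only that $A_t$ is nonnegative and nondecreasing in $\lambda_{t-1}$, so Proposition 2 holds with either definition.
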